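# Policy Iteration at Long Horizons: A Tight Bound for Stochastic Games and a Smaller One for MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Howard's Policy Iteration (PI) for turn-based stochastic games with $m$ actions, discount factor $\gamma\ge 1/2$, and horizon $H=1/(1-\gamma)$. The best known bound on its number of iterations is $O(mH\log H)$, both for games and for Markov decision processes (MDPs). Chatterjee, Luo, Saona, and Svoboda [4] recently proved a bound of this form for reachability objectives, with a spectral gap in place of $1-\gamma$.

First, we show that for games the bound is attained whenever $m\ge C\log H$, for an absolute constant $C$. The horizon may therefore be exponential in the size of the game. For smaller $m$, the worst case is $2^{\Theta(m)}$. Then, we show that MDPs with $n\ge2$ states obey the smaller bound $O(mH\log H/\log(2+\log_n H))$. Hence, for $C\log H\le m\le H^{o(1)}$, the worst case of PI is asymptotically smaller with one player than with two. Finally, for large $H$ and $m\ge C\log H$, we show that the worst case over MDPs or games with ergodicity coefficient at most $0.995$ is $\Theta(mH)$.

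**Keywords:** Stochastic Games, Markov Decision Processes, Policy Iteration, Lower Bounds

## 1 Introduction

*Optimization problem.* Solving a discounted turn-based stochastic game means solving the system

$$x(s)=\begin{cases}\max_{a\in A(s)}\,(r_a+\gamma P_a\cdot x), & s\in S_{\max},\\ \min_{a\in A(s)}\,(r_a+\gamma P_a\cdot x), & s\in S_{\min},\end{cases}\tag{1}$$

where action $a$ has a reward $r_a$ and a distribution $P_a$ over states. The game is an MDP if $S_{\min}=\emptyset$. We write $n$ for the number of states, $m$ for the total number of actions, and $H=1/(1-\gamma)$ for the horizon.

*Policy Iteration.* Howard's algorithm [14] evaluates a policy of the max player against a best response, and then switches every max state to a greedy action.

*Related work on upper bounds.* Ye [18] proved that PI is strongly polynomial for MDPs with a fixed discount factor. Hansen, Miltersen, and Zwick [11] obtained $O(mH\log(nH))$ iterations for games. This was reduced to $O(mH\log H)$ by Scherrer [16] for MDPs and by Akian and Gaubert [1] for games. Chatterjee et al. [4] derive the bound in the framework of linear equations with min and max operators (LEMMs). For halting games, they replace $\gamma$ by the largest spectral radius of a policy matrix; see also [1].

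*Related work on lower bounds.* PI can take superpolynomially many iterations on games [9], on MDPs [5, 6, 13], and even on deterministic MDPs [19]. Quadratic deterministic examples appear in [3, 12]. These constructions are undiscounted, or choose a discount factor that suits the instance. To our knowledge, none of them matches the upper bound as a function of both $m$ and $H$. This leaves three questions, which matter most when the horizon is much larger than the game:

- *Is the factor $H\log H$ necessary for small games?*
- *Does the second player make PI slower?*
- *Does rapid mixing remove the dependence on $H$?*

The last question is prompted by the discussion of Markov chain spectral gaps in [4].

*Our contributions.* We answer all three. Below, $C$ is an absolute constant.

1. For $\gamma\ge1/2$ and $m\ge C\log H$, the worst case for games is $\Theta(mH\log H)$. For smaller $m$ it is $2^{\Theta(m)}$ (Theorem 2). The spectral-gap bound of [4] is therefore optimal in the same range (Remark 1).
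2. For MDPs with $n\ge 2$ states and $\gamma\ge1/2$, PI takes $O(mH\log H/\log(2+\log_nH))$ iterations (Theorem 3). This separates one player from two when $C\log H\le m\le H^{o(1)}$ (Corollary 4).
3. For $H\ge10^{10}$ and $m\ge C\log H$, some MDP with ergodicity coefficient at most $0.995$ requires $\Omega(mH)$ iterations (Theorem 1). This is optimal for such MDPs and games (Theorem 5).

The lower bounds start from a specified policy and hold for every tie-breaking rule.

*Techniques.* The lower bounds use a three-state clock on which PI repairs one mistake and makes a slightly cheaper one in every iteration. The clock drives a binary counter, and the counter supplies the small improvements that keep the clock running. The idea of simulating clocked Boolean circuits inside PI is due to Fearnley and Savani [7, 8]. The upper bound for MDPs combines the maximum coordinate functions of Allamigeon et al. [2] with Hansel's counting argument [10].

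## 2 Preliminaries

*Notations.* Let $v(x)$ denote the right-hand side of (1), and let $x^*$ be its unique fixed point. We write $\varepsilon=1-\gamma$ and $\operatorname{sp}(x)=\max_s x(s)-\min_s x(s)$. The *one-step value* of action $a$ at $x$ is $r_a+\gamma P_a\cdot x$. Logarithms are binary unless a base is shown.

The *ergodicity coefficient* of a game is $\tau=\max_{a,b}\frac12\|P_a-P_b\|_1$, taken over all pairs of actions. For every pair of policies, all eigenvalues of the transition matrix except one copy of $1$ have modulus at most $\tau$ [17].

*Policy Iteration.* A policy $\sigma$ selects one action at each max state. Its value is the solution of (1) with the other max actions deleted. A *successor* of $\sigma$ selects, at each max state, an action of largest one-step value at the value of $\sigma$. PI generates successive policies $\sigma_0,\sigma_1,\dots$ with values $x_0,x_1,\dots$. Its number of iterations is the least $t$ with $x_t=x^*$.

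Let $T_{\rm game}(m,\gamma)$ and $T_{\rm MDP}(m,\gamma)$ be the largest such numbers over games and MDPs, respectively, with at most $m$ actions.

**Proposition 1 ([1, 4, 11]).** *For every game and every $t$,*

$$x_t\le v(x_t)\le x_{t+1}\le x^*,\qquad \|x^*-x_{t+1}\|_\infty\le\gamma\|x^*-x_t\|_\infty .$$

*The number of iterations is at most $2^m$. For $\gamma\ge1/2$ it is $O(mH\log H)$.*

## 3 Lower Bounds for Policy Iteration

Sections 3.1 to 3.3 build a common core, which we complete to an MDP in Section 3.4 and to a game in Section 3.5. The constructions assume $H\ge10^{10}$ and use

$$\kappa=10^{-2},\qquad \lambda=10^{-3},\qquad \rho=\frac{\gamma}{\gamma+10\varepsilon}.$$

Note that $9.9\varepsilon\le1-\rho\le10\varepsilon$. Let $M$ and $\Lambda$ be powers of two with $2\le M\le5\cdot10^{-10}H$.

We identify a state with its point mass and describe an action by its distribution. Unless stated otherwise, states belong to the max player and rewards are zero. All rewards will be nonpositive, and the max player can avoid every negative reward. Thus $x^*=0$ and all policy values are nonpositive.

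### 3.1 The clock

There are three *hubs* $h_0,h_1,h_2$. Their indices, and the phases, classes, and bases defined below, are read modulo 3. Hub $h_i$ has the *free action* $0.9h_i+0.1h_{i-1}$. When it plays this action, $x(h_i)=\rho\,x(h_{i-1})$. Let $U_k=\frac12(h_{k+1}+h_{k+2})$.

A vector $x$ is *in phase $t$ with depth $W>0$* if

$$x(h_{t+1})=-W,\qquad x(h_{t+2})=-\rho W,\qquad x(h_t)=-\rho^2W.$$

In that case we define the *heights* $w=(x+\rho W)/((1-\rho)W)$, and put $u_k=U_k\cdot w$. The hub heights do not depend on $W$:

| phase | $w(h_k)$ | $w(h_{k+1})$ | $w(h_{k+2})$ | $u_k$ |
|---|---|---|---|---|
| $k$ | $\rho$ | $-1$ | $0$ | $-1/2$ |
| $k+1$ | $0$ | $\rho$ | $-1$ | $(\rho-1)/2$ |
| $k+2$ | $-1$ | $0$ | $\rho$ | $\rho/2$ |

Since $\varepsilon\rho/(1-\rho)=\gamma/10$, the one-step value of a zero-reward action $P$ has height

$$\gamma\,(P\cdot w+0.1).\tag{2}$$

Zero-reward actions are therefore ranked by their *scores* $P\cdot w$. A negative reward only makes an action worse.

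### 3.2 Gates, selectors, and locks

For each $k$, we add a state $d_k$ with the single action $U_k$, and a state $o_k$ with the single action $(1-\kappa)U_k+\kappa d_k$. By (2), in every phase,

$$|w(d_k)-u_k-0.1|\le\varepsilon,\qquad w(o_k)-w(d_k)=\gamma\kappa\,(w(d_k)-u_k)>9\cdot10^{-4}.\tag{3}$$

*Gates.* A gate $g$ has a class $i$, a base $k\ne i$, and a set of input gates of class $i-1$. Let $I_g$ be the uniform distribution on its inputs, and let $n_g$ be their number. If there are no inputs, put $I_g=o_k$ and $n_g=1$. The two actions are

$$\text{idle: }(1-\kappa)U_k+\kappa d_k,\qquad \text{fire: }(1-\kappa)U_k+\kappa S_g,$$

where $S_g=(1-\lambda)U_k+\lambda I_g+\xi_g(h_{i-1}-h_i)$.

An idle gate has the same height as $o_k$, which depends only on the phase. We can therefore define the constant $\xi_g$ by requiring that, in phase $i-1$ with all inputs idle,

$$S_g\cdot w-w(d_k)=10^{-7}/n_g.\tag{4}$$

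The left side equals $\lambda(I_g\cdot w-u_k)+(1+\rho)\xi_g-(w(d_k)-u_k)$. Hence $0.048\le\xi_g\le0.052$. As $k\ne i$, the vector $S_g$ is a distribution.

*Selectors.* A selector of base $k$ has two gates $g,g'$ of base $k$, with classes $k+1$ and $k+2$. Its actions are

$$\text{on: }(1-\kappa)U_k+\tfrac\kappa2(g+g'),\qquad\text{off: }(1-\kappa)U_k+\tfrac\kappa2(o_k+d_k).$$

*Locks.* A lock of base $k$ has a *key*, which is a gate $g$ of class $k+1$. Its actions are

$$\text{open: }U_k,\qquad\text{closed: }(0.2-\lambda)U_k+0.8h_k+\lambda g+\xi(h_{k+1}-h_{k+2}).$$

We choose $\xi$ so that, in phase $k+1$ with the key idle, the closed action has score $u_k+10^{-7}$. This gives $|\xi|<0.002$, so the action is a distribution.

**Lemma 1 (Gadget dynamics).** *Let $\sigma$ be a policy whose value is in phase $t$, and in which only gates of class $t$ fire. Let $\sigma'$ be any successor of $\sigma$.*

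1. *A gate fires in $\sigma'$ if and only if it has class $t+1$ and none of its inputs fires in $\sigma$.*
2. *A selector of base $k$ has height at most $u_k+0.25$. It is on in $\sigma'$ if and only if neither of its gates fires in $\sigma$.*
3. *A lock of base $k$ behaves as follows.*
   - *If $t\equiv k$ and it is open, its height is at most $-0.39$.*
   - *If $t\equiv k+1$, its height is at most $0.11$. It is open in $\sigma'$ if and only if its key fires in $\sigma$.*
   - *If $t\equiv k+2$, it is open in $\sigma'$. If it is closed in $\sigma$, its height is at most $-0.58$.*

*Proof.* Every action introduced in this subsection puts mass at least $1-\kappa$ on the hubs, and the rest on states of this subsection. Applying (2) at a highest and a lowest such state shows that all their heights lie in $[-1,2]$.

(1) Consider a gate of class $i$ and base $k$. If $t\not\equiv i-1$, then $w(h_{i-1})-w(h_i)\le-\rho$, so

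$$S_g\cdot w\le u_k+2.5\lambda-0.048\rho<u_k<w(d_k).$$

Thus the gate is idle in $\sigma'$. Taking $t\equiv i$ in this inequality also shows that a firing gate has height below $w(d_k)$. By (3), firing lowers its height by more than $9\cdot10^{-4}$.

Now let $t\equiv i-1$. If all inputs are idle, firing is strictly better by (4). Otherwise $S_g\cdot w$ is lower than in (4) by more than $9\cdot10^{-7}/n_g$, and idling is strictly better.

(2) Both scores are at most $u_k+2.5\kappa$, which gives the height bound. The on-score minus the off-score is

$$\tfrac\kappa2\big(w(g)+w(g')-w(o_k)-w(d_k)\big).$$

An idle gate has height $w(o_k)>w(d_k)$, and a firing gate has height below $w(d_k)$. So the difference is positive if both gates are idle, and negative otherwise.

(3) In phase $k$, the open action has score $-1/2$. In phase $k+1$, both scores are at most $10^{-7}$. The closed action is then better by $10^{-7}$ if the key is idle, and a firing key lowers its score by more than $9\cdot10^{-7}$. In phase $k+2$, the closed action has score at most $0.1-0.8+0.002+0.002<-0.69$, while the open action has score $\rho/2$. The height bounds follow from (2). ∎

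By Item 1, the gates form a synchronous network of NOR gates. We use it to count time. For $t\in\mathbb Z$, define

$$q_t=\lfloor t/3\rfloor \bmod M,\qquad j_t=\lfloor t/(3M)\rfloor,\qquad \ell_t=j_t\bmod\Lambda .$$

For each base $k$, we create selectors $\mathrm{sel}_{k,r}$ for $0\le r<\log M$ and locks $\mathrm{lock}_{k,\ell}$ for $0\le\ell<\Lambda$.

**Lemma 2 (Schedule).** *There is a network of $O(\log M+\Lambda)$ gates with a firing schedule, indexed by $\mathbb Z$, that obeys the rule in Lemma 1(1) and has the following properties for all $t\equiv k$.*

- *The gate $g$ of $\mathrm{sel}_{k,r}$ fires at time $t-2$ if and only if bit $r$ of $q_t$ is zero. The same holds for its gate $g'$ at time $t-1$.*
- *The key of $\mathrm{lock}_{k,\ell}$ fires at time $t-2$ if and only if $\ell=\ell_t$.*

*Proof.* We first build a counter modulo $M\Lambda$ with nine gates per bit. Layer 0 holds each bit $X_r$ and its negation. Layer 1 holds these literals again, together with the carry $Y_r=X_0\wedge\dots\wedge X_{r-1}$. Each of these is a NOR of gates in layer 0.

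Layer 2 holds the four conjunctions of a literal of $X_r$ with a literal of $Y_r$. Each is a NOR of gates in layer 1: to require $Y_r$, take $\neg X_0,\dots,\neg X_{r-1}$ as inputs, and to require $\neg Y_r$, take $Y_r$. Finally, $X_r\oplus Y_r$ and its negation are each a NOR of two of these conjunctions. They form layer 0 again.

The counter increments every three steps, and its periodic run can be shifted by any amount of time. For each $k$, take two copies that display $\lfloor t/3\rfloor \bmod M\Lambda$ at times $t-3$ and $t-2$, respectively, for all $t\equiv k$. The gates $g$ and $g'$ negate bit $r$ of the first and the second copy. The key for $\ell$ is the NOR of those literals of the top $\log\Lambda$ bits of the first copy that disagree with $\ell$. ∎

### 3.3 Keeping the clock running

Let $R_k=\sum_r\frac{2^r}{M-1}\,\mathrm{sel}_{k,r}$. For $k\in\{0,1,2\}$ and $0\le\ell<\Lambda$, hub $h_{k+1}$ receives a *costly action* $a_{k,\ell}$ with reward $r_{k,\ell}\le0$ and distribution

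$$0.73\,h_{k+1}+0.25\,\mathrm{lock}_{k,\ell}+0.01\,R_k+0.01\,\Pi_{k,\ell}.$$

The rewards and the distributions $\Pi_{k,\ell}$ are chosen later. Whenever a policy value is in some phase, they will satisfy

$$\Pi_{k,\ell}\cdot w\le u_k+0.25.\tag{5}$$

For $t\ge0$ and $k=t\bmod3$, put $a_t=a_{k,\ell_t}$ and $c_t=\rho^{2k}20^{-j_t}$. Fix $\nu\in\{1,\gamma^2\}$. We say that *time $t$ is priced at $x$* if

$$r_{k,\ell_t}+0.01\gamma\,\Pi_{k,\ell_t}\cdot x=-c_t+0.01\gamma\nu\,U_k\cdot x.\tag{6}$$

A policy is *$t$-regular* if the following conditions hold.

- Hub $h_{t+1}$ plays $a_t$, and the other hubs play their free actions.
- Exactly the gates scheduled for time $t$ fire.
- For $s\in\{t,t+1\}$, selector $\mathrm{sel}_{s,r}$ is on exactly when bit $r$ of $q_s$ is one.
- All locks of base $t$ are open. Among those of base $t+1$, exactly the one numbered $\ell_{t+1}$ is open.

**Lemma 3 (One tick).** *Assume (5). Let $\sigma$ be $t$-regular with value $x$, and let time $t$ be priced at $x$. Then $x$ is in phase $t$, with depth $W_t\in[Hc_t/14,\ Hc_t]$. If time $t+1$ is also priced at $x$, then every successor of $\sigma$ is $(t+1)$-regular.*

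*Proof.* We first compute the one-step value of $a_s$ for $s\in\{t,t+1\}$. Let $k=s\bmod3$. Hub $h_{k+2}$ plays its free action in both cases, so

$$y:=U_k\cdot x=\tfrac{1+\rho}2\,x(h_{k+1}).$$

The lock of $a_s$ is open and has value $\gamma y$. By Lemma 2, every selector of base $k$ that is on has two idle gates. Thus a selector has value $\mu_1y$ when on and $\mu_0y$ when off, where

$$\mu_1=\gamma\big(1-\kappa+\kappa\gamma(1-\kappa\varepsilon)\big),\qquad\mu_0=\mu_1+\gamma^2\kappa^2\varepsilon/2.$$

Together with (6), this shows that the one-step value of $a_s$ is

$$-c_s+(1-D(q_s))\,x(h_{k+1}),\tag{7}$$

where

$$1-D(q)=\gamma\Big[0.73+\tfrac{1+\rho}2\Big(0.25\gamma+0.01\nu+0.01\mu_0-0.01\tfrac{(\mu_0-\mu_1)q}{M-1}\Big)\Big].$$

Since $\gamma^3\le\mu_1\le\mu_0\le1$, we have $\gamma^4\rho\le1-D(q)\le\gamma$ for $0\le q<M$. Consequently,

$$\varepsilon\le D(q)\le14\varepsilon,\qquad D(q+1)-D(q)\ge4\cdot10^{-7}\varepsilon/M.$$

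Define $W_s=c_s/D(q_s)$. Equation (7) with $s=t$ gives $x(h_{t+1})=-W_t$. The other two hubs play their free actions, which proves the first assertion.

Next, we claim that

$$W_{t+1}<\rho W_t.\tag{8}$$

There are three cases.

- If $t\not\equiv2$, then $W_{t+1}/W_t=\rho^2$.
- If $t\equiv2$ and $q_t<M-1$, then the bound on $M$ gives
$$W_{t+1}/W_t\le\rho^{-4}\big(1-4\cdot10^{-7}/(14M)\big)\le\rho^{-4}(1-57\varepsilon)<\rho,$$
because $\rho^5\ge1-50\varepsilon$.
- If $t\equiv2$ and $q_t=M-1$, then $W_{t+1}/W_t\le\rho^{-4}\cdot14/20<\rho$.

The action $a_{t+1}$ belongs to $h_{t+2}$, which currently plays its free action and has value $-\rho W_t$. By (7) and (8), its advantage over that free action is

$$-c_{t+1}+D(q_{t+1})\rho W_t=D(q_{t+1})(\rho W_t-W_{t+1})>0.$$

For every other costly action $a_{k,\ell}$, Lemma 1 and (5) give the following comparison at $h_{k+1}$.

| case | upper bound on its score | score of the free action |
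|---|---|---|
| $t\equiv k$ | $-0.73-0.25(0.39)-0.02(0.25)<-0.83$ | $-0.9+0.1\rho>-0.81$ |
| $t\equiv k+1$ | $0.73+0.25(0.11)+0.02(0.25)<0.77$ | $0.9\rho>0.89$ |
| $t\equiv k+2,\ \ell\ne\ell_{t+1}$ | $-0.25(0.58)+0.02(0.75)=-0.13$ | $-0.1$ |

So $h_{t+2}$ chooses $a_{t+1}$, and the other hubs choose their free actions. The conditions on gates, selectors, and locks follow from Lemmas 1 and 2. ∎

### 3.4 Lower bound for MDPs

**Theorem 1 (Linear dependence on the horizon).** *There is a constant $C$ such that, for all $H\ge10^{10}$ and $m\ge C\log H$, some MDP with at most $m$ actions and $\tau\le0.995$ has an initial policy from which PI takes $\Omega(mH)$ iterations.*

*Proof.* Set $\Pi_{k,\ell}=U_k$, $r_{k,\ell}=-\rho^{2k}20^{-\ell}$, and $\nu=1$. Then (5) holds, and every time $0\le t<3M\Lambda$ is priced at every vector.

Start from a $0$-regular policy. By Lemma 3, $\sigma_t$ is $t$-regular and has negative hub values for all $t<3M\Lambda$. We have thus obtained

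$$\text{at least }3M\Lambda\text{ iterations with }O(\log M+\Lambda)\text{ actions.}\tag{9}$$

Take the largest admissible $M$, and take $\Lambda=\Theta(m)$.

Every action's distribution dominates $0.01U_k$ for some $k$. Any two of the distributions $U_k$ put mass $1/2$ on a common hub. Hence any two actions overlap in mass at least $0.005$, and $\tau\le0.995$. ∎

### 3.5 Lower bound for stochastic games

In the MDP above, three new costly actions are needed whenever the depth falls by a factor of 20. We now let a constant number of actions serve while the depth falls by a factor of $H^{\Omega(1)}$. A gadget that we call a battery charges a large fixed cost, and the hubs visit it with decreasing probability. An exhausted battery has value zero, so the min player is used to keep it out of reach.

Let $L$ be the largest power of two with $100\cdot20^L\le H$. Then $L\ge4$, $L=\Theta(\log H)$, and $100\cdot20^{2L}>H$. Put $\Lambda=4L$ and $\beta_t=\lfloor j_t/L\rfloor$.

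*Batteries.* Fix an integer $J\ge1$. For $0\le\beta<J$, battery $\beta$ has three max states $b^\beta_0,b^\beta_1,b^\beta_2$ and the cost $\Delta_\beta=100\gamma^{-2}20^{-\beta L}$. State $b^\beta_k$ has two actions:

- *stay*, with reward zero and distribution $b^\beta_{k+1}$;
- *exit*, with reward $-\Delta_\beta$ and distribution $U_k$.

*Min states.* There are twelve min states $e_{k,i}$, for $0\le k<3$ and $0\le i<4$. State $e_{k,i}$ can move to $d_k$, or to $b_k^\beta$ for any $\beta\equiv i\pmod4$.

We also add a state $d'_k$ with the single action $d_k$. Finally, we set $r_{k,\ell}=0$, $\nu=\gamma^2$, and

$$\Pi_{k,\ell}=f\,e_{k,\lfloor\ell/L\rfloor}+(1-f)\,d'_k,\qquad f=\rho^{2k}20^{-(\ell\bmod L)}.$$

Every policy value satisfies $x(e_{k,i})\le x(d'_k)$. By (2) and (3), $w(d'_k)\le u_k+0.25$, so (5) holds.

A policy is *$t$-charged* if the following conditions hold.

- In every battery $\beta\ge\beta_t$, states $b^\beta_t,b^\beta_{t+1}$ exit and $b^\beta_{t+2}$ stays.
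- In every battery $\beta\le\beta_{t+1}-4$, all three states stay.

The remaining batteries are unconstrained.

**Lemma 4 (Batteries).** *Let $\sigma$ be $t$-regular and $t$-charged, with value $x$ and $t<3MLJ$. Every $s\in\{t,t+1\}$ with $s<3MLJ$ is priced at $x$. Every successor of $\sigma$ is $(t+1)$-charged.*

*Proof.* Let $k=s\bmod3$ and $y=U_k\cdot x$. The action $a_s$ uses the min state $e=e_{k,\beta_s\bmod4}$. The states available from $e$ have the following values:

- $d_k$ has value $\gamma y$;
- $b_k^\beta$ with $\beta<\beta_s$ has value $0$, since then $\beta\le\beta_s-4$;
- $b_k^\beta$ with $\beta\ge\beta_s$ has value $-\Delta_\beta+\gamma y$.

As $y\le0$, the minimum is attained at $\beta=\beta_s$. Therefore

$$\Pi_{k,\ell_s}\cdot x=\gamma^2y-\gamma f\Delta_{\beta_s}.$$

Since $0.01\gamma^2f\Delta_{\beta_s}=c_s$, this proves (6).

By Lemma 3, $x$ is in phase $t$. Its depth $W$ satisfies

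$$\Delta_{\beta_t}\le1.4H\,20^{-(\beta_t+1)L}\le W\le H\,20^{-\beta_tL}.\tag{10}$$

Consider a battery $\beta\ge\beta_t$, and let $E_k=-\Delta_\beta+\gamma U_k\cdot x$ be its exit values. By (10), $-2W\le E_k<0$. The table in Section 3.1 gives $E_t<E_{t+2}<E_{t+1}$ and

$$E_{t+2}-E_t=\gamma\rho(1-\rho)W/2>4\varepsilon W\ge(1-\gamma^2)|E_t|.$$

The one-step values of staying at $b^\beta_t,b^\beta_{t+1},b^\beta_{t+2}$ are $\gamma E_{t+1}$, $\gamma^2E_t$, and $\gamma E_t$, respectively. The first exceeds $E_t$, and the other two are below $E_{t+2}$. Hence, in every successor, $b^\beta_t$ stays and the other two states exit.

Now consider a battery $\beta\le\beta_{t+2}-4$. Then $\beta\le\beta_t-3$, so (10) and the choice of $L$ give $\Delta_\beta>20^LW$. Whatever its current actions, its states have values at least $-\Delta_\beta-W$. Each exit has one-step value at most $-\Delta_\beta-\gamma\rho^2W$. Thus staying is better by at least

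$$\varepsilon\Delta_\beta-(1-\rho^2)W\ge\varepsilon(\Delta_\beta-20W)>0,$$

and all three states stay in every successor. ∎

We can now determine the worst case for games.

**Theorem 2 (Tight analysis for stochastic games).** *There are constants $C$ and $m_0$ such that, for all $\gamma\in[1/2,1)$ and $m\ge m_0$,*

$$T_{\rm game}(m,\gamma)=\begin{cases}\Theta(mH\log H), & m\ge C\log H,\\ 2^{\Theta(m)}, & m<C\log H.\end{cases}$$

*The lower bounds use at most twelve min states and hold for every tie-breaking rule.*

*Proof.* The upper bounds are in Proposition 1.

Suppose $m\ge C\log H$ and $H\ge10^{10}$. Start the game above from a $0$-regular, $0$-charged policy. By Lemmas 3 and 4, $\sigma_t$ is $t$-regular, $t$-charged, and suboptimal for every $t<3MLJ$. The game has $O(\log M+L+J)=O(\log H+J)$ actions. Taking $M=\Theta(H)$ and $J=\Theta(m)$ gives $\Omega(mH\log H)$ iterations.

If $H<10^{10}$, it suffices to exhibit $\Omega(m)$ iterations. Take a path of states, each initially playing a zero-reward loop. Each state can also move forward at a tiny positive cost, and the last has a loop of reward one instead. Exactly one further state switches in each iteration.

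Finally, suppose $m<C\log H$. Apply (9) with $\Lambda=1$ and $\log M=\lfloor m/C'\rfloor$ for a large constant $C'$. This $M$ is admissible when $m_0$ is large enough. ∎

**Remark 1.** Shift and scale the rewards into $[0,1-\gamma]$, and introduce one affine variable per action. This turns (1) into an LEMM under conditions {C1,C2,C3} of [4], without changing the run of PI. Every policy matrix of this LEMM has spectral radius $\sqrt\gamma$, and $1-\sqrt\gamma=\Theta(1-\gamma)$. Hence Theorem 4 and Corollary 5 of [4] are tight up to constants for all $m\ge C\log H$.

## 4 Upper Bounds for Policy Iteration

We now show that removing the second player, or assuming rapid mixing, lowers the worst case. For an action $a$ at a state $s$, let

$$\bar c_a=x^*(s)-r_a-\gamma P_a\cdot x^*$$

be its *reduced cost*. Reduced costs are nonnegative at max states and nonpositive at min states. Every state has an action of reduced cost zero.

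### 4.1 New analysis for MDPs

Consider an MDP, and define its polytope of flows

$$F=\Big\{y\in\mathbb R^m_{\ge0}\ :\ \sum_{a\in A(s)}y_a=1+\gamma\sum_ay_aP_a(s)\ \text{ for all }s\Big\}.$$

Every flow has total mass $nH$. Each policy has a flow supported on its $n$ actions, and each of these coordinates is at least one [15].

Define the error $\Phi_t=\sum_s(x^*(s)-x_t(s))$. For $a\in A(s)$, define the slack $z_{t,a}=x_t(s)-r_a-\gamma P_a\cdot x_t$, which vanishes on $\sigma_t$. The flow equations give

$$y\cdot z_t=\bar c\cdot y-\Phi_t\qquad(y\in F).\tag{11}$$

In particular, the flow of $\sigma_t$ has reduced cost $\Phi_t$. If $a$ is an action of largest reduced cost in $\sigma_t$, it follows that

$$\bar c_a\le\Phi_t\le nH\bar c_a.\tag{12}$$

Following [2], for $\theta>0$ let

$$\varphi_a(\theta)=\max\{y_a:\ y\in F,\ \bar c\cdot y\le\theta\}.$$

This function is nondecreasing and at most $nH$. Mixing with an optimal flow shows that $\varphi_a(\theta)/\theta$ is nonincreasing.

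Put $B=1+\ln H$ and $K=(2n^2B)^2$. We call time $t$ *quiet* if $\Phi_t>0$ and $z_{t,a}\ge-B\Phi_t/H$ for every action $a$.

**Lemma 5 (Separating action).** *Let $t$ be quiet, and let $\Phi_s\ge2\Phi_t$. Some action $a$ that belongs to $\sigma_s$ but not to $\sigma_t$ satisfies*

$$\varphi_a(\Phi_t)/\Phi_t\le\sqrt K\,\varphi_a(\Phi_s)/\Phi_s.$$

*Proof.* Apply (11) to the flow $y$ of $\sigma_s$. It gives $y\cdot z_t\ge\Phi_s/2$, so some action $a$ of $\sigma_s$ satisfies $y_az_{t,a}\ge\Phi_s/(2n)$. Thus $z_{t,a}>0$, the action is not in $\sigma_t$, and

$$\varphi_a(\Phi_s)\,z_{t,a}\ge\Phi_s/(2n).$$

Next, take a flow $y'$ attaining $\varphi_a(\Phi_t)$. By (11), $y'\cdot z_t\le0$. Since $t$ is quiet, the coordinates other than $a$ contribute at least $-nB\Phi_t$. Hence $\varphi_a(\Phi_t)\,z_{t,a}\le nB\Phi_t$. Dividing the two inequalities proves the claim. ∎

**Theorem 3 (New PI analysis for MDPs).** *On an MDP with $n\ge2$ states, $m$ actions, and $\gamma\ge1/2$, the number of iterations of PI is*

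$$O\!\left(\frac{mH\log H}{\log(2+\log_nH)}\right).$$

*Proof.* For $n>H$ this follows from Proposition 1, so assume $n\le H$. We count the times with $\Phi_t>0$.

*Times that are not quiet.* At such a time, $x_{t+1}\ge v(x_t)$ implies $\Phi_{t+1}\le(1-B/H)\Phi_t$. Each of the at most $m$ intervals in (12) therefore contains the errors of at most $1+(H/B)\ln(nH)$ such times. Their total number is $O(mH)$.

*Sampling the quiet times.* Proposition 1 gives $\Phi_{t+i}\le n\gamma^i\Phi_t$. So each interval $[K^j,K^{j+1})$ contains the errors of at most $1+H\ln(nK)$ times.

Choose one quiet time from every such interval that has one, and keep every second choice, starting with the first. We obtain policies $\pi_1,\dots,\pi_N$ with errors $\theta_1,\dots,\theta_N$, where $\theta_i\ge K\theta_{i+1}$. The number of quiet times is $O(NH\log K)$.

Call an index $i<N$ *active for $a$* if

$$\frac1{nH}\le\varphi_a(\theta_{i+1})\le\frac{\varphi_a(\theta_i)}{\sqrt K}.$$

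Let $G=\log_K(nH)$. Since $\varphi_a$ is monotone and at most $nH$, at most $4G$ indices are active for any one action. Let $A_i$ be the set of actions for which $i$ or $i-1$ is active. Then

$$\sum_i|A_i|\le8mG.\tag{13}$$

*Counting the samples.* By (12), the indices can be split into at most $m$ groups, such that errors in one group differ by a factor of at most $nH$.

Let $i<j$ be in the same group, and let $a$ be the action that Lemma 5 gives for $\pi_i$ and $\pi_j$. For $i\le l<j$, monotonicity of $\varphi_a(\theta)/\theta$ yields

$$\frac{\varphi_a(\theta_{l+1})}{\theta_{l+1}}\le\frac{\varphi_a(\theta_j)}{\theta_j}\le\sqrt K\,\frac{\varphi_a(\theta_i)}{\theta_i}\le\sqrt K\,\frac{\varphi_a(\theta_l)}{\theta_l}.$$

Also, $\varphi_a(\theta_{l+1})\ge\varphi_a(\theta_i)\,\theta_j/\theta_i\ge1/(nH)$. Thus every such $l$ is active for $a$, and so $a\in A_i\cap A_j$.

Associate with $i$ the subcube of $\{0,1\}^m$ that agrees with the indicator of $\pi_i$ on $A_i$. The action $a$ belongs to $\pi_i$ but not to $\pi_j$, so subcubes in one group are disjoint. As in [10], adding their volumes gives $\sum_i2^{-|A_i|}\le m$.

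By convexity and (13), $N2^{-8mG/N}\le m$. Equivalently, $(N/m)\log(N/m)\le8G$, and therefore

$$N=O\big(m(1+G)/\log(2+G)\big).$$

Since $n\le H$, we have $(1+G)\log K=O(\log H)$. The number of quiet times is thus $O(mH\log H/\log(2+G))$. Finally, $\log K=O(\log n+\sqrt{\log H})$ gives $G=\Omega(\sqrt{\log_nH})$, which proves the bound. ∎

**Corollary 4 (One player versus two).** *If $H\to\infty$ and $C\log H\le m\le H^{o(1)}$, then*

$$T_{\rm MDP}(m,\gamma)=o\big(T_{\rm game}(m,\gamma)\big).$$

*If, in addition, $m\le(\log H)^{O(1)}$, then $T_{\rm game}/T_{\rm MDP}=\Omega(\log\log H)$.*

*Proof.* Combine Theorems 2 and 3, using $n\le m$. An MDP with one state needs at most one iteration. ∎

### 4.2 New analysis under rapid mixing

**Theorem 5 (Tight analysis under rapid mixing).** *On every game with $\tau<1$, PI takes at most $1+m\big(1+H/(1-\tau)\big)$ iterations. Consequently, for $H\ge10^{10}$ and $m\ge C\log H$, the worst case over games, or over MDPs, with $\tau\le0.995$ is $\Theta(mH)$.*

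*Proof.* Let $e_t=x_t-x^*\le0$ and $V_t=\|e_t\|_\infty$. Let $\Gamma_t$ be the largest reduced cost in $\sigma_t$. Then $V_t\le H\Gamma_t$. Comparing each greedy action with an action of reduced cost zero gives $\Gamma_{t+1}\le\operatorname{sp}(e_t)$.

Put $e'=v(x_t)-x^*$. By the signs of the reduced costs, every coordinate of $e'$ lies between $\gamma\min_aP_a\cdot e_t$ and $\gamma\max_aP_a\cdot e_t$. Hence $\operatorname{sp}(e')\le\tau\operatorname{sp}(e_t)$. Since $e_t\le e'\le e_{t+1}$,

$$\min e_{t+1}\ge\max e_t-\tau\operatorname{sp}(e_t),$$

and therefore $V_{t+1}\le V_t-(1-\tau)\Gamma_{t+1}$.

Fix a positive reduced cost $\Gamma$. At the first time $t\ge1$ with $\Gamma_t=\Gamma$, we have $V_t\le H\Gamma$. Every later such time lowers $V$ by at least $(1-\tau)\Gamma$, so there are at most $1+H/(1-\tau)$ of these times in total. Summing over $\Gamma$ proves the upper bound. The lower bound is Theorem 1. ∎

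**Remark 2.** In the MDP of Theorem 1, the transition matrix of every policy has spectral gap at least $0.005$ in the Markov chain sense. That gap therefore cannot replace $1-\gamma$ in the analysis of PI.

## 5 Discussions

For games with $m\ge C\log H$, the worst-case number of iterations of PI is now known up to a constant factor. We made no attempt to optimize the constants, and the results are asymptotic.

For general MDPs, we do not determine the exact order. Theorems 1 and 3 place it between $mH$ and $mH\log H/\log(2+\log_nH)$. It would be interesting to know whether $O(mH\log n)$ iterations always suffice.

All our instances have nonnegative transition coefficients. The question of [4] about halting LEMMs with signed coefficients and a constant spectral gap is not settled here.

## References

[1] M. Akian and S. Gaubert. 2013. Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. arXiv:1310.4953.

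[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. 2022. Interior point methods are not worse than simplex. In *FOCS*.

[3] A. Asadi, K. Chatterjee, and J. de Raaij. 2025. Lower bound on Howard policy iteration for deterministic Markov decision processes. arXiv:2506.12254.

[4] K. Chatterjee, R. Luo, R. Saona, and J. Svoboda. 2026. Algorithms for linear equations with min and max operators under (absolutely) halting condition.

[5] M. Christ and M. Yannakakis. 2022. The smoothed complexity of policy iteration for Markov decision processes. arXiv:2212.00083.

[6] J. Fearnley. 2010. Exponential lower bounds for policy iteration. In *ICALP*.

[7] J. Fearnley and R. Savani. 2015. The complexity of the simplex method. In *STOC*.

[8] J. Fearnley and R. Savani. 2016. The complexity of all-switches strategy improvement. In *SODA*.

[9] O. Friedmann. 2009. An exponential lower bound for the parity game strategy improvement algorithm as we know it. In *LICS*.

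[10] G. Hansel. 1964. Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de n variables. *C. R. Acad. Sci. Paris* 258.

[11] T. D. Hansen, P. B. Miltersen, and U. Zwick. 2013. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *J. ACM* 60, 1.

[12] T. D. Hansen and U. Zwick. 2010. Lower bounds for Howard's algorithm for finding minimum mean-cost cycles. In *ISAAC*.

[13] R. Hollanders, J.-C. Delvenne, and R. M. Jungers. 2012. The complexity of policy iteration is exponential for discounted Markov decision processes. In *CDC*.

[14] R. A. Howard. 1960. *Dynamic Programming and Markov Processes*. MIT Press.

[15] M. L. Puterman. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

[16] B. Scherrer. 2016. Improved and generalized upper bounds on the complexity of policy iteration. *Math. Oper. Res.* 41, 3.

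[17] E. Seneta. 1981. *Non-negative Matrices and Markov Chains*. Springer.

[18] Y. Ye. 2011. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.* 36, 4.

[19] H. Zhong and Y. Ye. 2026. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147.
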